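# The unquenched Dirac spectral density at nonzero chemical potential from a single moment matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akemann, Osborn, Splittorff and Verbaarschot obtained the unquenched spectral density of the Gaussian chiral two-matrix model from the replica limit of a Toda lattice equation, as a product of a fermionic and a bosonic partition function. We give a short proof of this result. The partition functions involved are minors of one moment matrix. The Toda equation is the Desnanot–Jacobi identity for this matrix and holds for every real replica index $n>0$. The bosonic singularity comes from one corner entry. The replica limit is therefore an ordinary limit at fixed matrix size. The proof covers any topological charge and any number of quarks and conjugate pairs of quarks. It applies at every point $z\neq0$, provided that the partition function normalizing the density is nonzero. We also derive the determinant formula for the density and its microscopic limit.

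## I. Introduction

A baryon chemical potential moves the eigenvalues of the QCD Dirac operator into the complex plane and gives the quark determinant a phase. The average spectral density is then a complex function. Osborn [1] computed it in a Gaussian random matrix model with the chiral structure of QCD, using bi-orthogonal polynomials.

A second route to the density is to add $n$ pairs of conjugate quarks of mass $z$ and let $n\to0$ [2]. Exact results can be obtained in this way because the replicated partition functions obey integrable equations [3,4]. Akemann, Osborn, Splittorff and Verbaarschot [5] applied this method to Osborn's model. They found that the unquenched density has the form
$$
\rho(z)=\frac{|z|^2}{2}\,\frac{\mathcal Z^{\,n=1}(z)\,\mathcal Z^{\,n=-1}(z)}{[\mathcal Z^{\,n=0}]^2},
$$
and that the dynamical quarks factor out of the bosonic partition function $\mathcal Z^{\,n=-1}$.

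The derivation in [5] has four steps.

1. The Toda equation is obtained for integer $n$ from a confluent limit of the formula for products of characteristic polynomials [6].
2. The bosonic partition function is extracted from the formula for their ratios [7], which involves Cauchy transforms and two further kernels.
3. The Toda equation is used at $n=0$, with a divergent constant absorbed in the normalization.
4. The outcome is compared with the density of [1].

Splittorff and Verbaarschot [8] later simplified the second step in the quenched case. They observed that the divergence is caused by a single eigenvalue close to the mass (see also [9]), and we use this idea. It gives the bosonic factor, but not the Toda equation or its replica limit. That limit has been justified at zero chemical potential by a graded Toda equation [10], and for the Ginibre ensemble by a Painlevé representation valid for real $n$ [11].

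In this paper one determinant replaces all four steps. We take the moments of the unquenched weight about the point $z^2$. Changing $n$ by one then shifts the indices of the moment matrix, and so does differentiation. The resulting proof uses no orthogonal polynomials, no formulas for products or ratios of characteristic polynomials, and no continuation from integer $n$. The tools are classical. Moment determinants are known to be Toda $\tau$-functions of the couplings of the normal matrix model [12], and they have been used for non-integer moments of the Ginibre characteristic polynomial [13]. The determinant identity we need is the one applied in [4,5] to a different matrix, whose size grows with the number of replicas.

Section II defines the model and states the result, and section III contains its proof. In section IV we evaluate the fermionic factor and take the microscopic limit. Osborn's eigenvalue representation, which is the starting point of [5], is derived in the appendix so that the paper is self-contained.

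## II. The random matrix model and its generating functions

Fix integers $N\ge1$ and $\nu\ge0$, and real numbers $\mu>0$ and $\alpha>0$. The Dirac operator is
$$
\mathcal D=\begin{pmatrix}0&C\\E&0\end{pmatrix},\qquad C=i\Phi+\mu\Psi,\qquad E=i\Phi^\dagger+\mu\Psi^\dagger ,
\tag{1}
$$
where $\Phi$ and $\Psi$ are complex $(N+\nu)\times N$ matrices with weight $\exp[-\alpha\,{\rm Tr}(\Phi^\dagger\Phi+\Psi^\dagger\Psi)]$. The usual choice is $\alpha=N$. As in [5], $\alpha$ is kept fixed when neighboring matrix sizes are compared.

The operator $\mathcal D$ has $\nu$ zero modes and $N$ pairs of eigenvalues $\pm z_k$, where $\lambda_k=z_k^2$ are the eigenvalues of $EC$. Thus $\det(\mathcal D+m)=m^\nu\prod_k(m^2-\lambda_k)$. Write $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$. The joint density of the $\lambda_k$ is proportional to $|\Delta(\lambda)|^2\prod_k g(\lambda_k)$ (see [1] or the appendix), with
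$$
g(\lambda)=g_0\,|\lambda|^\nu K_\nu(2a|\lambda|)\,e^{-b(\lambda+\lambda^*)},\qquad
a=\frac{\alpha(1+\mu^2)}{4\mu^2},\qquad b=\frac{\alpha(1-\mu^2)}{4\mu^2}.
\tag{2}
$$
We choose $g_0=2(a^2-b^2)^{\nu+1}/(\pi\,\nu!\,a^\nu)$, which normalizes $g$ to one.

Let $N_f\ge0$ and $l\ge0$. We include $P=N_f+l$ quarks with masses $m_f$, each contributing $\det(\mathcal D+m_f)$, and $l$ conjugate quarks with masses $\tilde m_c$, each contributing $\det(\mathcal D^\dagger+\tilde m_c)$. The masses are arbitrary complex numbers. The weight becomes
$$
\omega(\lambda)=g(\lambda)F(\lambda),\qquad F(\lambda)=\prod_{f=1}^{P}(m_f^2-\lambda)\prod_{c=1}^{l}(\tilde m_c^2-\lambda^*).
\tag{3}
$$
We have dropped the zero-mode factor $(\prod m_f\prod\tilde m_c)^\nu$, which cancels from the density. The function $\omega$ is smooth for $\lambda\ne0$ and has at most a logarithmic singularity at the origin. It decays exponentially because $a>|b|$.

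Inserting $|\det(\mathcal D+z)|^{2n}$ gives the generating functions
$$
\mathcal Z_N^n(z)=|z|^{2n\nu}\,\tau_N^n(z^2),\qquad
\tau_N^n(\zeta)=\frac1{N!}\int |\Delta(\lambda)|^2\prod_{k=1}^N\omega(\lambda_k)\,|\zeta-\lambda_k|^{2n}\,d^2\lambda_k ,
\tag{4}
$$
with $\tau_0^n=1$. For $z\neq0$ they converge for all real $n>-1$. At $n=-1$ we use the cutoff of the random matrix calculation in [5]: the eigenvalues $z_k$ are excluded from the discs of radius $\epsilon$ around $\pm z$. The resulting integral is denoted by $\mathcal Z^{-1}_{N,\epsilon}(z)$.

The spectral density $\rho_N(z)$ is the average of $\sum_k[\delta^2(z-z_k)+\delta^2(z+z_k)]$ in the presence of the quark determinants. It is defined when $\mathcal Z_N^0\neq0$. The sum equals $4|z|^2\sum_k\delta^2(z^2-\lambda_k)$. Fixing one eigenvalue at $z^2$ and separating its factors in $|\Delta|^2$ therefore gives
$$
\rho_N(z)=4|z|^2\,\omega(z^2)\,\frac{\tau_{N-1}^{1}(z^2)}{\tau_N^0}.
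\tag{5}
$$

We will prove the following three statements for every $z\ne0$.

**Toda lattice equation.** For every real $n>0$,
$$
\mathcal Z_N^n\,\partial_z\partial_{z^*}\mathcal Z_N^n-\partial_z\mathcal Z_N^n\;\partial_{z^*}\mathcal Z_N^n
=4n^2|z|^2\,\mathcal Z_{N-1}^{n+1}\,\mathcal Z_{N+1}^{n-1}.
\tag{6}
$$

**Bosonic factorization.** The two limits below exist, also for $N=0$, and
$$
\mathcal Z_{N+1}^{-1}(z)\equiv\lim_{\epsilon\to0}\frac{4\,\mathcal Z^{-1}_{N+1,\epsilon}(z)}{\pi\log(1/\epsilon)}
=\lim_{n\downarrow0}\frac{8n}{\pi}\,\mathcal Z_{N+1}^{n-1}(z)
=\frac{8\,g(z^2)}{|z|^{2\nu}}\;F(z^2)\;\mathcal Z_N^0 .
\tag{7}
$$

**Replica limit.** If $\mathcal Z_N^0\neq0$, then
$$
\rho_N(z)=\lim_{n\downarrow0}\frac1{\pi n}\,\partial_z\partial_{z^*}\log\mathcal Z_N^n(z)
=\frac{|z|^2}{2}\,\frac{\mathcal Z_{N-1}^{1}(z)\,\mathcal Z_{N+1}^{-1}(z)}{[\mathcal Z_N^0]^2}.
\tag{8}
$$

In [5] the overall constants are adjusted at the end, whereas here they are explicit. The constant in the definition of $\mathcal Z_{N+1}^{-1}$ is chosen to give the customary factor $1/2$ in (8).

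## III. Toda lattice equation from a moment matrix

### A. Partition functions as minors

Put $\zeta=z^2\neq0$ and $u=\zeta-\lambda$. For real $r,s$ with $r-s$ an integer and $r+s>-2$, define
$$
M_{r,s}(\zeta)=\int d^2\lambda\;\omega(\lambda)\,u^r u^{*s},\qquad u^ru^{*s}\equiv|u|^{r+s}e^{i(r-s)\arg u}.
\tag{9}
$$
The Vandermonde determinant depends only on differences, so $|\Delta(\lambda)|^2=\det[u_k^{\,i}]\det[u_k^{*j}]$ with $0\le i,j<N$. Andréief's identity,
$$
\frac1{N!}\int\det[\phi_i(\lambda_k)]\det[\psi_j(\lambda_k)]\prod_{k=1}^Nd^2\lambda_k=\det\Big[\int\phi_i\psi_j\,d^2\lambda\Big],
$$
then turns (4) into
$$
\tau_N^n=\det[M_{r,s}]_{r,s=n,\,n+1,\dots,\,n+N-1}.
\tag{10}
$$

Let $\mathcal M$ be the matrix $[M_{r,s}]$ with $r,s=n-1,n,\dots,n+N-1$. Its entries are finite for $n>0$. By (10) its determinant is $\tau_{N+1}^{n-1}$. Deleting the first row and column gives $\tau_N^n$, and deleting the first two rows and columns gives $\tau_{N-1}^{n+1}$.

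### B. The Toda lattice equation for real replica index

For $r+s>-1$ we have
$$
\partial_\zeta M_{r,s}=r\,M_{r-1,s},\qquad \partial_{\zeta^*}M_{r,s}=s\,M_{r,s-1}.
\tag{11}
$$
Indeed, the pointwise derivatives of $u^ru^{*s}$ are locally integrable. They are also its distributional derivatives, because the boundary term on a circle of radius $\delta$ is $O(\delta^{r+s+1})$. The moments (9) are continuous for $\zeta\ne0$, so (11) holds there in the ordinary sense.

Write $[r|s]$ for the minor of $\mathcal M$ without row $r$ and column $s$, so that $\tau_N^n=[n-1|n-1]$. Differentiate (10) row by row. By (11), the derivative of a row is a multiple of the preceding row, so only the first row contributes. The same holds for $\partial_{\zeta^*}$ and the columns. Hence
$$
\partial_\zeta\tau_N^n=n\,[n|n-1],\qquad \partial_{\zeta^*}\tau_N^n=n\,[n-1|n],\qquad
\partial_\zeta\partial_{\zeta^*}\tau_N^n=n^2\,[n|n].
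\tag{12}
$$
Every moment differentiated here has $r+s\ge2n-1>-1$.

The Desnanot–Jacobi identity states that $[n-1|n-1]\,[n|n]-[n|n-1]\,[n-1|n]$ equals $\det\mathcal M$ times the minor with both rows and both columns removed. With (12) it reads
$$
\tau_N^n\,\partial_\zeta\partial_{\zeta^*}\tau_N^n-\partial_\zeta\tau_N^n\;\partial_{\zeta^*}\tau_N^n=n^2\,\tau_{N-1}^{n+1}\,\tau_{N+1}^{n-1}.
\tag{13}
$$
Changing variables from $\zeta$ to $z$ gives the factor $4|z|^2$. Restoring the zero-mode factors in (4) multiplies both sides by $|z|^{4n\nu}$, since $\log|z|$ is harmonic. This proves (6).

### C. The partition function with a pair of conjugate bosonic quarks

Let $n\downarrow0$ in $\mathcal M$. For $0\le n\le1$, every entry except the corner $M_{n-1,n-1}$ has an integrand bounded by the integrable function $|\omega|\,(|u|^{-1}+|u|^{2N})$. These entries therefore converge to their values at $n=0$. The cofactor of the corner is $\tau_N^n$, so
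$$
\tau_{N+1}^{n-1}=M_{n-1,n-1}\,[\tau_N^0+o(1)]+O(1).
\tag{14}
$$
The same argument applies at $n=0$ with the cutoff, as $\epsilon\to0$. The corner entry is then the cut-off moment $M^\epsilon_{-1,-1}$.

To evaluate the corner, write $\omega(\lambda)=\omega(\zeta)+O(|u|)$ on a small fixed disc around $\zeta$. The error term and the exterior of the disc contribute $O(1)$. For $\epsilon<|z|$, the region removed by the cutoff contains the disc $|u|<\epsilon|z|$ and lies inside the disc $|u|<3\epsilon|z|$. Integration in polar coordinates thus gives
$$
M_{n-1,n-1}=\frac{\pi}{n}\,\omega(\zeta)+O(1),\qquad
M^{\epsilon}_{-1,-1}=2\pi\,\omega(\zeta)\log\frac1\epsilon+O(1).
\tag{15}
$$
Inserting (15) in (14) proves (7).

### D. The spectral density from the replica limit

Suppose that $\mathcal Z_N^0\ne0$. Then $\mathcal Z_N^n(z)\neq0$ for small $n$, and (6) can be written as
$$
\frac1{\pi n}\,\partial_z\partial_{z^*}\log\mathcal Z_N^n
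=\frac{|z|^2}{2}\,\frac{\mathcal Z_{N-1}^{n+1}}{[\mathcal Z_N^n]^2}\;\frac{8n}{\pi}\,\mathcal Z_{N+1}^{n-1}.
$$
By (7), the right hand side tends to the last expression in (8), which equals
$$
\frac{|z|^2}{2}\;F(z^2)\;\frac{8\,g(z^2)}{|z|^{2\nu}}\;\frac{\mathcal Z_{N-1}^1(z)}{\mathcal Z_N^0}.
\tag{16}
$$
This is the density (5), and the proof of (8) is complete.

By (7) with $F=1$, the factor $8g(z^2)/|z|^{2\nu}$ is the quenched value of $\mathcal Z_{N+1}^{-1}/\mathcal Z_N^0$. Thus (7) splits the bosonic partition function into a quenched bosonic factor, a mass polynomial and a fermionic factor. Equation (16) is the corresponding form of the density found in [5].

## IV. Explicit results and examples

Only the fermionic partition functions in (16) remain to be evaluated. The formulas below are known [1,5,6], and we derive them directly.

### A. Laguerre polynomials

The orthogonality of the Laguerre polynomials for the weight (2) was stated in [1] and proved in [14] by explicit integration and by induction. A generating function gives it more quickly. This method was used for other weights in [15].

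Put $\sigma=(1-\mu^2)/\alpha=b/(a^2-b^2)$ and $\kappa=(1+\mu^2)/\alpha=a/(a^2-b^2)$. In (2) insert the standard integral
$$
2x^\nu K_\nu(2x)=\int_0^\infty dt\;t^{\nu-1}e^{-t-x^2/t}
\tag{17}
$$
with $x=a|\lambda|$. For small $\xi$ and $\eta$, a Gaussian integral over $\lambda$ followed by the integral over $t$ gives
$$
\int d^2\lambda\;g(\lambda)\,e^{\xi\lambda+\eta\lambda^*}
=\left[\frac{a^2-b^2}{a^2-(\xi-b)(\eta-b)}\right]^{\nu+1}
=\big[(1+\sigma\xi)(1+\sigma\eta)-\kappa^2\xi\eta\big]^{-\nu-1}.
\tag{18}
$$
Define monic polynomials $p_k=p_k^\nu$ by
$$
G_\nu(x,v)=\frac{e^{xv/(1-\sigma v)}}{(1-\sigma v)^{\nu+1}}=\sum_{k\ge0}p_k^\nu(x)\frac{v^k}{k!},\qquad
p_k^\nu(x)=\sum_{i=0}^k\binom ki\frac{(k+\nu)!}{(i+\nu)!}\,\sigma^{k-i}x^i .
\tag{19}
$$
For $\sigma\neq0$ they equal $k!\,\sigma^kL_k^{(\nu)}(-x/\sigma)$. Taking $\xi=v/(1-\sigma v)$ and $\eta=w/(1-\sigma w)$ in (18), we find
$$
\int d^2\lambda\;g(\lambda)\,G_\nu(\lambda,v)\,G_\nu(\lambda^*,w)=(1-\kappa^2vw)^{-\nu-1}.
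$$
Comparison of coefficients yields
$$
\int d^2\lambda\;g(\lambda)\,p_j(\lambda)\,p_k(\lambda^*)=h_k\delta_{jk},\qquad h_k=\frac{k!\,(k+\nu)!}{\nu!}\,\kappa^{2k}.
\tag{20}
$$

### B. The spectral density for any number of flavors

Let $x_f=m_f^2$, $y_c=\tilde m_c^2$ and $L=N+l$. Define $H_L=h_0\cdots h_{L-1}$, the kernel $S_L(x,y)=\sum_{k<L}p_k(x)p_k(y)/h_k$, and the $P\times P$ determinant
$$
D_L(x;y)=\det\big[S_L(x_f,y_1),\dots,S_L(x_f,y_l),\;p_L(x_f),\dots,p_{L+N_f-1}(x_f)\big]_{f=1,\dots,P}.
$$
The formula of Akemann and Vernizzi [6] takes the form
$$
\tau_N^0=H_L\,\frac{D_L(x;y)}{\Delta(x)\Delta(y)}.
\tag{21}
$$
Here and below, coinciding masses are understood as limits.

To prove (21), absorb the masses in the Vandermonde determinants:
$$
\Delta(x)\Delta(y)\,|\Delta(\lambda)|^2\prod_kF(\lambda_k)=\Delta(\lambda,x)\,\Delta(\lambda^*,y).
$$
Write both factors on the right as determinants of the polynomials $p_j$, and expand each along the $N$ rows that contain the eigenvalues. By Andréief's identity and (20), a term survives the integration only if both expansions select the same $N$ indices. The two signs then cancel. Labeling the terms by the complementary set $J\subset\{0,\dots,L-1\}$, we get
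$$
\Delta(x)\Delta(y)\,\tau_N^0=\sum_{|J|=l}\frac{H_L}{\prod_{j\in J}h_j}\,
\det[p_j(x_f)]_{j\in J\cup\{L,\dots,L+N_f-1\}}\;\det[p_j(y_c)]_{j\in J}.
$$
Expanding the first $l$ columns of $D_L$ shows that this sum is $H_LD_L$, as claimed.

The function $\tau_{N-1}^1(z^2)$ is given by (21) with one more quark and one more conjugate quark, and with the same $L$. The new factors in the Vandermonde determinants are exactly $F(z^2)$. Therefore (16) becomes
$$
\rho_N(z)=4|z|^2\,g(z^2)\,\frac{D_L(z^2,x;\,z^{*2},y)}{D_L(x;y)}.
\tag{22}
$$
For $l=0$ this is the density of [1], normalized to count both members of each pair $\pm z_k$.

### C. The microscopic limit

We now set $\alpha=N$ and let $N\to\infty$ with $\hat\mu^2=2N\mu^2>0$, $\nu$ and the flavor numbers fixed. From here on $m_f$, $\tilde m_c$ and $z$ denote rescaled variables, also in $F$. The matrix model is evaluated at $m_f/2N$, $\tilde m_c/2N$ and $z/2N$. In QCD units, masses and eigenvalues are then measured in units of $1/\Sigma V$, and $\hat\mu^2$ corresponds to $\mu^2F_\pi^2V$ [5].

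For $x=m^2/4N^2$ and $t=\sqrt{k/N}$, the sum in (19) gives
$$
\frac{p_k^\nu(x)}{\sigma^k(k+\nu)!}=\sum_i\binom ki\frac{(x/\sigma)^i}{(i+\nu)!}=\Big(\frac{2}{tm}\Big)^{\nu}I_\nu(tm)+o(1).
\tag{23}
$$
The error is uniform for $0\le k\le2N$ and bounded $m$, because the $i$-th term converges uniformly and is bounded by ${\rm const}^i/i!$. In the same range $(\sigma/\kappa)^{2k}=e^{-2\hat\mu^2t^2}+o(1)$ and $(k+\nu)!/(k!\,N^\nu)=t^{2\nu}+o(1)$. The kernel is thus a Riemann sum. With $y=\tilde m^2/4N^2$ and $c_N=2\cdot4^\nu\nu!\,N^{\nu+1}$,
$$
\frac{S_L(x,y)}{c_N}\to\frac{\mathcal K(m,\tilde m)}{(m\tilde m)^\nu},\qquad
\mathcal K(m,\tilde m)=\int_0^1dt\;t\,e^{-2\hat\mu^2t^2}I_\nu(tm)\,I_\nu(t\tilde m).
\tag{24}
$$

The last $N_f$ columns of $D_L$ become proportional in the limit, so we recombine them first. The identity $xG_{\nu+1}=(1-\sigma v)\partial_vG_\nu-\sigma(\nu+1)G_\nu$ gives
$$
x\,p_k^{\nu+1}=p_{k+1}^\nu-\sigma(k+\nu+1)\,p_k^\nu .
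$$
By induction, $x^jp_L^{\nu+j}$ equals $p_{L+j}^\nu$ plus a combination of $p_L^\nu,\dots,p^\nu_{L+j-1}$. It can therefore replace $p^\nu_{L+j}$ in $D_L$. By (23) it tends to $m^{j-\nu}I_{\nu+j}(m)$ after division by a constant. Define
$$
Z(m;\tilde m)=\frac{\det\big[\mathcal K(m_f,\tilde m_1),\dots,\mathcal K(m_f,\tilde m_l),\;I_\nu(m_f),\dots,m_f^{N_f-1}I_{\nu+N_f-1}(m_f)\big]_{f=1,\dots,P}}{\Delta(m^2)\,\Delta(\tilde m^2)} .
\tag{25}
$$
Then (21) gives
$$
\frac{\tau_N^0}{A\;c_N^{\,l}\,(4N^2)^{P(P-1)/2+l(l-1)/2}}\;\to\;\frac{Z(m;\tilde m)}{(\prod m_f\prod\tilde m_c)^\nu},
\tag{26}
$$
where the constant $A$ depends on the flavor content only through $L$ and $N_f$, and is nonzero for large $N$. The same proof applies if the matrix size differs from $\alpha=N$ by a fixed integer.

Both sides of (26) are entire in the squared masses. The convergence is uniform on any product of circles with distinct radii, since the Vandermonde determinants do not vanish there. By Cauchy's formula it is locally uniform everywhere, together with all derivatives. This includes coinciding and vanishing masses.

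For the bosonic factor, substitution in (2) gives
$$
\frac{c_N\,g(z^2/4N^2)}{2N^4|z|^{2\nu}}\;\to\;Z_b(z)=\frac1{\pi\hat\mu^2}\,K_\nu\!\Big(\frac{|z|^2}{4\hat\mu^2}\Big)\exp\Big(-\frac{z^2+z^{*2}}{8\hat\mu^2}\Big).
\tag{27}
$$
The $z$-dependence agrees with the finite-$N$ bosonic formula of [5]. The microscopic formula printed there has an extra factor $|z|^{2\nu}$, which does not affect its examples at $\nu=0$.

Let $Z^n(z)$ be (25) with $n$ further quarks of mass $z$ and $n$ further conjugate quarks of mass $z^*$. As before, we divide out the zero-mode factor of the dynamical flavors. For $z\neq0$ and $Z^0\neq0$, equations (5), (26) and (27) give the microscopic density
$$
\rho(z)\equiv\lim_{N\to\infty}\frac{\rho_N(z/2N)}{4N^2}
=\frac{|z|^2}{2}\,\prod_{f=1}^{P}(m_f^2-z^2)\prod_{c=1}^l(\tilde m_c^2-z^{*2})\;Z_b(z)\,\frac{Z^1(z)}{Z^0}.
\tag{28}
$$
This is the general microscopic result of [5], including the case with conjugate flavors.

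For integer $n\ge1$ the Toda equation also passes to the limit. The three partition functions in (13) all have $L=N+l+n$, so the constants $A$ and the powers of $c_N$ cancel. The powers of $4N^2$ leave a factor $(4N^2)^2$, which matches the rescaling of $\partial_\zeta\partial_{\zeta^*}$. Hence
$$
Z^n\,\partial_z\partial_{z^*}Z^n-\partial_zZ^n\,\partial_{z^*}Z^n=4n^2|z|^2\,Z^{n+1}Z^{n-1}.
\tag{29}
$$
Multiplying $Z^n$ by constants $\gamma_n$ with $\gamma_{n+1}\gamma_{n-1}/\gamma_n^2=8n/\pi$ replaces $4n^2$ by the coefficient $\pi n/2$ used in [5]. Up to normalization, the functions (25) are the unitary group integrals of the static chiral Lagrangian [4,16]. As in [5], this identification is taken from the literature. None of our proofs depends on it.

### D. Examples

In the quenched case (28) reduces to $\rho^{\rm q}(z)=\tfrac12|z|^2Z_b(z)\,\mathcal K(z,z^*)$. For one flavor of mass $m>0$ it gives
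$$
\rho(z)=\rho^{\rm q}(z)\left(1-\frac{I_\nu(z)\,\mathcal K(m,z^*)}{I_\nu(m)\,\mathcal K(z,z^*)}\right).
\tag{30}
$$
For one pair of conjugate flavors with masses $m\ne0$ and $m^*$ it gives
$$
\rho(z)=\rho^{\rm q}(z)\left(1-\frac{|\mathcal K(z,m^*)|^2}{\mathcal K(m,m^*)\,\mathcal K(z,z^*)}\right).
\tag{31}
$$
At $\nu=0$ these agree with [5], including the normalization. The two remaining examples of that paper are the cases $(N_f,l)=(2,0)$ and $(1,1)$ of (28).

## V. Conclusions

We have obtained the Toda lattice equation, the bosonic factorization and the replica limit from one moment matrix. The argument of section III uses only the regularity and decay of the weight, so the phase of the quark determinant causes no extra work.

The proof also explains why a divergent constant has to be removed from the bosonic partition function. In the normalization (4), the coefficient in the Toda equation is proportional to $n^2$. One power of $n$ is used by the replica limit. The other cancels the pole of $\mathcal Z^{n-1}_{N+1}$, whose residue is half the coefficient of $\log(1/\epsilon)$ in the cut-off integral.

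All our statements concern the random matrix model, with the replica limit taken before $N\to\infty$. Their application to QCD rests on the universality arguments discussed in [5].

## Appendix: The eigenvalue representation

We use the standard Jacobian of the complex Schur decomposition [17]. If a complex $N\times N$ matrix has a density $f$ invariant under unitary conjugation, its eigenvalues have a density proportional to
$$
|\Delta(\lambda)|^2\int dT\,f(\Lambda+T),
$$
where $\Lambda={\rm diag}(\lambda_k)$ and $T$ runs over the strictly upper triangular matrices. Related derivations for products of Gaussian matrices are given in [18].

The change of variables from $(\Phi,\Psi)$ to $(C,E)$ is real-linear and invertible. With $X=EC$ the weight becomes
$$
\exp\big[-a\,{\rm Tr}(C^\dagger C+E^\dagger E)-b\,{\rm Tr}(X+X^\dagger)\big].
$$
The last term gives the factor $\prod_ke^{-b(\lambda_k+\lambda_k^*)}$. It is therefore enough to treat $b=0$, and by rescaling we may take $a=1$.

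For fixed $C$, the rows of $X$ are independent complex Gaussian vectors with covariance $W=C^\dagger C$. Thus $f(X)$ is the average over $C$ of $\pi^{-N^2}(\det W)^{-N}e^{-{\rm Tr}\,XW^{-1}X^\dagger}$, which is invariant under unitary conjugation. Let $W_i$ be the leading $i\times i$ block of $W$, and put $t_i=\det W_i/\det W_{i-1}$. Integrating row $i$ over its entries in $T$ leaves the Gaussian density of its first $i$ entries, evaluated at $(0,\dots,0,\lambda_i)$. Since $(W_i^{-1})_{ii}=1/t_i$, this density is
$$
\frac{e^{-|\lambda_i|^2/t_i}}{\pi^i\,t_1\cdots t_i}.
$$

The number $t_i$ is the squared distance of column $i$ of $C$ from the span of the preceding columns. Given those columns, it is the squared norm of a standard complex Gaussian vector in dimension $N+\nu-i+1$. The $t_i$ are therefore independent, with densities proportional to $t^{N+\nu-i}e^{-t}$. The product over all rows contains $t_i$ to the power $-(N-i+1)$. All integrands are nonnegative, so we may average over $C$ last and obtain
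$$
\int dT\,f(\Lambda+T)\;\propto\;\prod_{i=1}^N\int_0^\infty dt\;t^{\nu-1}e^{-t-|\lambda_i|^2/t}=\prod_{i=1}^N2|\lambda_i|^\nu K_\nu(2|\lambda_i|),
$$
by (17). Restoring $a$ and $b$ gives (2).
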